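# Large-System Capacity of Signal-Constrained MIMO Downlinks Whose Users Know Their Own Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the large-system capacity of a downlink whose transmit vector lies in an arbitrary compact set of bounded power, such as a PSK, peak-limited or antenna-selection set. The channel is Rayleigh block fading with a fixed coherence time $L$. There is a fixed number of user classes, each with its own spatial covariance and rate weight. The transmitter knows the channel matrix causally, each user knows exactly its own channel vector, and the number $k$ of users grows in proportion to the number of antennas. Up to $o(k)$, the weighted sum capacity is attained by a memoryless precoder that minimizes a sum of per-user losses, and output feedback does not increase it. For i.i.d. fading and equal weights, Least Square Error (LSE) precoding of shaped targets comes within $O(L^{-1}\log L)$ nats per user of this capacity. Letting $L\to\infty$ after $k\to\infty$ in that case, we obtain a closed form for peak-limited antennas. We also find the exact high-SNR gain of selecting among such antennas when fewer are active than there are users.

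## I. Introduction

Consider the downlink $y=Hx+z$ with $k$ users and $n$ transmit antennas. When the hardware admits only vectors in a set $\mathbb X\subset\mathbb C^n$ and charges a penalty $u$, the LSE precoder maps a target $s\in\mathbb C^k$ to
$$x(s)=\arg\min_{v\in\mathbb X}\ \gamma\|Hv-s\|^2+u(v),\qquad\gamma>0.\tag{1}$$
Bereyhi, Sedaghat and Müller [1] predicted its distortion by the replica method and applied it to Transmit Antenna Selection (TAS); see also [2]. Behind that study lie two questions. How much information can such a transmitter deliver, and is anything lost by using (1)?

For constraints on the transmit covariance and a channel known to all terminals, dirty-paper coding is optimal [3], [4]. These results need Gaussian inputs to be admissible. For constraints on the signal itself, earlier work evaluates particular precoders, such as constant-envelope precoding [5] and convex relaxations [6], [7]. Recent spin glass results evaluate related non-convex problems rigorously [8], but do not bound the performance of all codes.

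We know of no published converse that matches an achievable rate under general signal constraints. The usual approach lets the users cooperate [9]. When each user knows its own channel, this hands the entire matrix $H$ to one receiver. The converse given here keeps the users separate.

### Contributions

We characterize the large-system weighted sum capacity of the block-fading model of Section II for every fixed coherence time (Proposition 1). No convexity or product structure is assumed for $\mathbb X$ or $u$. For i.i.d. fading and equal weights, we show that (1) with shaped targets becomes optimal as the coherence time grows (Proposition 2). Section IV evaluates the result for peak-limited antennas and for TAS.

The direct parts use Shannon strategies [10] and the binning of Marton and of Gelfand and Pinsker [11], [12], in the form given by Li and El Gamal [13]. The converse combines an iteration inspired by the pinning lemma [14] with a row replacement of the type used in [15]. The optimality of the square loss rests on a second-variation argument, in the spirit of [16]. It borrows the contact-point device of [17], the Ghirlanda–Guerra identities, and the scheme of Talagrand's positivity principle [18].

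### Notation

Logarithms are natural. The Frobenius norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $A^*$ is the conjugate transpose. Entropy, differential entropy and binary entropy are $\mathsf H$, $\mathsf h$ and $\mathsf H_b$. Constants $c$ depend only on the fixed model parameters. Symbols introduced inside a proof are local to it.

## II. Problem Formulation

We consider the following setup.

(a) In block $t\in[1:N]$, the channel is $Y_t=H_tX_t+Z_t$ with $X_t\in\mathbb C^{n\times L}$ and i.i.d. $\mathcal{CN}(0,\sigma^2)$ noise, $\sigma>0$.

(b) The users form a fixed number of classes. User $j$ has a weight $w_j\in[0,1]$ and a covariance $0\preceq\Theta_j\preceq I_n$, both determined by its class. The rows $h_{jt}\sim\mathcal{CN}(0,\Theta_j/n)$ of $H_t$ are independent over $j$ and $t$.

(c) The columns of $X_t$ lie in a nonempty compact set $\mathbb X\subset\{x:\|x\|^2\le nP\}$. The penalty $u$ is lower semicontinuous with minimum zero, and $u(X)$ is its sum over the columns.

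(d) The input $X_t$ is a function of the independent messages $M_1,\dots,M_k$, the channels $H_1,\dots,H_t$ and the past outputs $Y_1,\dots,Y_{t-1}$. User $j$ decodes $M_j$ from its own outputs and channels $(y_{jt},h_{jt})_{t\le N}$.

(e) First $N\to\infty$. Then $k,n\to\infty$ with $k/n\to\alpha\in(0,\infty)$, while $L$, $P$ and $\sigma$ stay fixed.

**Definition 1 (Capacity):** $\mathsf C_L$ is the supremum of $\sum_jw_jR_j-U$ over the rates $R_j$ and average penalties $U$, both per symbol, that are achievable with vanishing error probability.

For $u=0$, this is the weighted sum capacity under the constraint $x\in\mathbb X$.

## III. Main Results

### A. Capacity for a Fixed Coherence Time

**Definition 2 (Memoryless Precoder):** A *design* consists of an offset $B\in\mathbb C^{n\times L}$ with $\|B\|^2\le nLP$, a finite alphabet and, for each class, a distribution $p(s)$ and a conditional distribution $q(s|y)$, $y\in\mathbb C^L$. We require $q$ to be bounded away from zero on the support of $p$. Its loss is
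$$d_j(s,v)=-\mathsf E_z\log\frac{q(s|v+z)}{p(s)},$$
with the pair $(p,q)$ of the class of $j$. Given independent symbols $s_j\sim p$, the precoder sends the minimizer in
$$\mathsf G_L=-\frac1L\inf_{\text{designs}}\mathsf E\min_{X\in\mathbb X^L}\Big[\sum_jw_j\,d_j\big(s_j,h_j(X-B)\big)+u(X)\Big].\tag{2}$$

**Proposition 1 (Large-System Capacity):** Under (a)–(e),
$$\mathsf G_L\le\mathsf C_L\le\mathsf G_L+o(k),$$
uniformly in $\mathbb X$, $u$, the weights and the covariances. The lower bound needs no feedback.

**Proof:** With independent random codebooks, user $j$ sees a memoryless channel from $s_j$ to $y_j-h_jB$. Its mutual information is at least $\mathsf E\log[q(s_j|y_j-h_jB)/p(s_j)]=-\mathsf E\,d_j$. This gives the lower bound. The upper bound is proved in Appendix A. ∎

Thus, to leading order, a user needs its channel vector only to subtract one fixed offset.

### B. Optimality of the Square Loss

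**Definition 3 (LSE Rate):** Let $\mathcal E(s)$ be the minimum value in (1), and define
$$W(\gamma;H)=\Big(\frac\gamma\pi\Big)^k\int_{\mathbb C^k}e^{-\mathcal E(s)}\,ds,\qquad \mathsf F=\sup_{\gamma>0}\big[\mathsf E\log W(\gamma;H)-k\sigma^2\gamma\big].$$

For $u=0$, $W$ is the Wills functional of a dilate of $H\mathbb X$ [19], [20].

**Proposition 2 (LSE Precoding Approaches Capacity):** Under (a)–(e), let $\Theta_j=I_n$ and $w_j=1$ for all $j$. There is a constant $c_1=c_1(\alpha,P,\sigma)$ such that, for every fixed $L$,
$$\mathsf F-c_1k\,\frac{\log(L+1)}{L}\ \le\ \mathsf C_L\ \le\ \mathsf F+o(k).$$
The lower bound is achieved by applying (1) symbol by symbol to shaped targets. It needs neither feedback nor channel knowledge at the users.

**Proof:** See Appendix B for the lower bound and Appendices C and D for the upper bound. ∎

**Remark:** The order of limits matters. The upper bounds do not cover a static channel, or users who are given the other users' channels. No claim is made about computational complexity.

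## IV. Applications to Transmit Antenna Selection

Throughout this section $\Theta_j=I_n$, $w_j=1$ and $u=0$. Each antenna obeys the peak constraint $|x_i|^2\le P$, and at most $l=\lfloor\eta n\rfloor$ antennas are active.

### A. Fixed Selection

**Corollary 1 (Peak-Limited Capacity):** Let the active set be fixed, with $0<\eta\le1$. Then $\lim_{L\to\infty}\limsup_n|\mathsf C_L/n-\mathsf c_\eta|=0$, where
$$\mathsf c_\eta=\max_{0\le t\le\min(\eta,\alpha)}\Big\{\inf_{z>0}\big[\eta\log(1+\sqrt\pi z+z^2)-2t\log z\big]+t\log\frac{Pt}{e\alpha\sigma^2}+\int_0^t\log(\alpha-\omega)\,d\omega\Big\}.\tag{3}$$

**Proof:** For convex $\mathbb X$, Hadwiger's formula gives $W=\sum_i(\gamma/\pi)^{i/2}V_i(H\mathbb X)$, where $V_i$ are the intrinsic volumes [20]. Approximate each disc by a sum of segments. Then $V_i$ is the total volume of the parallelepipeds spanned by $i$ of the image segments.

Take two segments from each of $a$ antennas and one from each of $b$ others, with $2a+b=i=2nt\le2k$. By Gram–Schmidt, $H$ multiplies their volume on average by
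$$\prod_{r<a}\frac{k-r}n\ \prod_{r<b}\frac{\mathsf E\chi_{2k-2a-r}}{\sqrt{2n}}=\exp\Big(n\int_0^t\log(\alpha-\omega)\,d\omega+O(\log n)\Big).$$
The volumes before multiplication sum to the coefficient of $z^i$ in $(1+\pi\sqrt Pz+\pi Pz^2)^l$. The factor $\gamma^{i/2}e^{-k\sigma^2\gamma}$ is largest at $\gamma=i/(2k\sigma^2)$.

Estimating the coefficient by the method of types gives (3) with $\log\mathsf EW$ in place of $\mathsf E\log W$. By Lemma 1 in Appendix B these differ by $O(1)$, and Proposition 2 applies. ∎

### B. Optimal Selection

**Corollary 2 (Selection Gain):** Let the active set be free to change in every symbol, with $0<\eta<\min(1,\alpha)$. Then
$$\lim_{\sigma\to0}\ \limsup_{L\to\infty}\ \limsup_{n}\ \big|\mathsf C_L/n-\mathsf c_\eta-\mathsf H_b(\eta)\big|=0.$$

**Proof:** The set $\mathbb X$ is a union of $\binom nl$ fixed selections, and $W$ is subadditive under unions. Hence $\mathsf F/n\le\mathsf c_\eta+\mathsf H_b(\eta)+o(1)$.

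For the other direction, take $\gamma=\eta/(\alpha\sigma^2)$. Draw the active set $A$ uniformly and its entries uniformly in the disc. Put $s=Hx+r$, where $r$ is Gaussian with variance $1/\gamma$ on the orthogonal complement of the range of $H_A$. The Gibbs variational principle gives
$$\mathsf E\log W\ge I(A;s|H)+l\log(P\gamma)+\mathsf E\log\det H_A^*H_A.$$
After subtracting $k\sigma^2\gamma$, the last two terms equal $n$ times the objective of (3) at $t=\eta$, up to $o(n)$. That objective is $t\log\sigma^{-2}$ plus a continuous function of $t$. Its value at $t=\eta$ therefore differs from $\mathsf c_\eta$ by a vanishing amount as $\sigma\to0$.

It remains to estimate $A$ from $(s,H)$. List the $l$-sets $A'$ whose range is within squared distance $2k/\gamma$ of $s$. With high probability $A$ is listed, and every listed range is within squared distance $8k/\gamma$ of $Hx$.

For fixed $x$ and $A'$, this last squared distance is $\|x_{A\setminus A'}\|^2/n$ times a Gamma$(k-l)$ variable. With high probability, the prefactor is at least some $c_\delta>0$ whenever $|A\setminus A'|\ge\delta n$. For small $\sigma$, the bound $\Pr\{\mathrm{Gamma}(d)\le y\}\le(ey/d)^d$ and a union bound exclude all such $A'$. Thus $\mathsf H(A|s,H)\le2n\mathsf H_b(\delta)+o(n)$, and $\delta$ is arbitrarily small. ∎

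At high SNR, optimal selection is therefore worth a power factor $e^{\mathsf H_b(\eta)/\eta}$ over a fixed or once randomly drawn selection. For $\eta=0.3<\alpha$, this is about $8.8$ dB.

## Appendix: Large-System Analysis

### A. Converse of Proposition 1

Fix $\delta\in(0,1)$ and a code. The terms $O(\cdot)$ and $o(\cdot)$ may depend on $\delta$, but not on $N$ or the code. Write $h_{jt}=g_{jt}\Theta_j^{1/2}$ with $g_{jt}\sim\mathcal{CN}(0,I/n)$, and give $g_{jt}$ to user $j$.

We repeatedly use $\mathsf E\|H_t\|_{\rm op}^2\le c$. We also use $\sum_jI(\omega_j;\Lambda)\le I((\omega_j)_j;\Lambda)$ for independent $\omega_j$.

**Step 1: Discretization.** Let $\nu_v$ be the density of $v+z$ on $\mathbb C^L$, and let $\varrho(y)\propto e^{-\|y\|}$ be a density. Then $\sup\nu_v/\varrho\le e^{c(1+\|v\|)}$. For bounded $v$, these ratios are equicontinuous and vanish uniformly at infinity. Hence there is a finite partition $y\mapsto[y]$ with
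$$\sum_{\text{cells }A}\lambda_v(A)\le e^{\delta(1+\|v\|^2)}\ \text{ for all }v,\qquad\lambda_v(A):=\varrho(A)\sup_A\frac{\nu_v}{\varrho}.\tag{4}$$

Let $\mathbb S$ be a finite set of strictly positive distributions on the cells, such that every distribution has divergence at most $\delta$ from one of them. For a distribution $p$ on $\mathbb S$, put $\bar p=\sum_sp(s)s$ and
$$d_p(s,v)=-\mathsf E_z\log\frac{s([v+z])}{\bar p([v+z])}.$$
This is the loss associated with $q(s|y)=p(s)s([y])/\bar p([y])$. These losses are bounded by $b$ and $b$-Lipschitz in $v$, for some $b=b(\delta)\ge1$.

Cover $\mathbb X^L$ by small closed balls and keep a minimizer of $u$ in each. This gives a set $\mathbb N$ of size $e^{O(n)}$ such that every $X$ has some $\hat X\in\mathbb N$ with $\|X-\hat X\|\le\delta\sqrt n/b$ and $u(\hat X)\le u(X)$.

Choose a constant $\beta$ with $\log|\mathbb N|\le\beta\delta k$. Choose a polynomial of degree $r$ within $\delta$ of $\beta^{-1}\log$ on $[1,e^{2\beta b}]$. A constant $\kappa>0$ depending only on these choices is fixed in Step 5. Put $\epsilon=\delta\kappa/b$.

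Every measurable $f:\mathbb C^n\to\mathbb S$ has a subspace $E(f)$, of dimension at most $rL\log|\mathbb S|/\kappa$, such that
$$I(f(g);g\Pi_F)\le\kappa\quad\text{whenever }F\perp E(f),\ \dim F\le rL.\tag{5}$$
Here $g\sim\mathcal{CN}(0,I/n)$ and $\Pi_F$ is the orthogonal projector. To see this, keep adjoining subspaces that violate (5). The corresponding projections of $g$ are independent, so their informations sum to at most $\log|\mathbb S|$.

**Step 2: Genies.** Let $\omega_j=(M_j,g_j^N,z_j^N)$, and call $\mathcal V_j=(M_j,g_j^N,y_j^N)$ the *view* of user $j$. A *genie* is a set $J$ of exposed users together with a function $\Lambda$ of $(\omega_j)_j$ that determines their views. Its cost is $K=I(\omega_{J^c};\Lambda)$.

Let $\mathcal G_t$ be generated by $\Lambda$, the messages, and all channels and noises before block $t$. Let $\mathcal G_t'$ include the channels of block $t$ as well. The exposed users' past noises can be computed from $\Lambda$ and the other users' past variables. The chain rule therefore gives
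$$K=I(M_{J^c};\Lambda)+\sum_t(a_t+a_t'),\qquad a_t=I(g_{J^c,t};\mathcal G_t),\quad a_t'=I(z_{J^c,t};\mathcal G_t').\tag{6}$$

Expand $I(\mathcal V_j;\Lambda)$ in time order. The term of $g_{jt}$ is at most $I(g_{jt};\mathcal G_t)$. The term of $y_{jt}$ is at most $\mathsf h(y_{jt})-\mathsf h(z_{jt})+I(z_{jt};\mathcal G_t')$. Hence
$$\sum_{j\notin J}I(\mathcal V_j;\Lambda)\le K+ckN.\tag{7}$$

Exposing one more user $i$ raises $K$ by at most $NL\log(1+nP/\sigma^2)$. Indeed, let $\omega'$ collect the remaining users. Given $(\Lambda,\omega',M_i,g_i^N)$, the sequences $y_i^N$ and $z_i^N$ differ by a causal shift, so they have the same conditional entropy. The new cost is thus at most
$$I(\omega',z_i^N;\Lambda|M_i,g_i^N)+\mathsf h(y_i^N)-\mathsf h(z_i^N),$$
whose first term is at most $K$.

**Step 3: Choice of the genie.** For a given genie and $j\notin J$, define the following.

- $B_t=\mathsf E[\hat X_t|\Lambda]$, $y'_{jt}=y_{jt}-h_{jt}B_t$ and $\hat y_{jt}=[y'_{jt}]$.
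- $D_{jt}=(\Lambda,g_j^t,y_j^{t-1})$.
- $s_{jt}\in\mathbb S$ approximates the law of $\hat y_{jt}$ given $(M_j,D_{jt})$ within divergence $\delta$. Write $s_{jt}=f_{jt}(g_{jt})$, where the map $f_{jt}$ depends on $(\Lambda,M_j,g_j^{t-1},y_j^{t-1})$.
- $\Pi_{jt}$ projects onto $\Theta_j^{1/2}E(f_{jt})$.
- For each class, $p_t$ is the law of $f_{jt}(g)$ for Gaussian $g$, averaged over the unexposed users of the class and rounded to multiples of $1/k$.

The objects $B_t$, $f_{jt}$, $\Pi_{jt}$ and $p_t$ are $\mathcal G_t$-measurable. Let $\mathbf p$ collect all the $p_t$. We claim that some genie has $|J|=O(1)$, $K=O(N\log k)$ and
$$\sum_t\mathsf E\|\Pi_{jt}(\hat X_t-B_t)\|^2\le2\epsilon nN\quad\text{for all }j\notin J,\tag{8}$$
$$\sum_{j\notin J}I(\mathcal V_j;\mathbf p|\Lambda)\le\delta kN.\tag{9}$$

Start from the empty genie. If (8) fails for $j$, expose $j$. Also append each $\Pi_{jt}(\hat X_t-B_t)$, quantized within the range of $\Pi_{jt}$ to squared error $\epsilon n$. This takes $O(1)$ further nats per block, and lowers $\sum_t\mathsf E\|\hat X_t-B_t\|^2$ by at least $\epsilon nN$. That sum never increases when $\Lambda$ is enlarged, so there are at most $LP/\epsilon$ such steps.

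If (9) fails, append $\mathbf p$ at a cost of $O(N\log k)$. This raises the left side of (7) by at least $\delta kN$. As long as $K\le kN$, at most $(c+1)/\delta$ such steps occur in a row. For large $k$ the procedure therefore stops after $O(1)$ steps, which proves the claim.

**Step 4: Fano's inequality.** The exposed users have total rate $O(\log k)$. For the others, expand $I(M_j;\Lambda,g_j^N,y_j^N)$ in time order. By (6), the terms of $\Lambda$ and of the $g_{jt}$ total at most $K$. The remaining terms are, with indices dropped,
$$I(M_j;y'|D)=I(M_j;\hat y|D)+I(M_j;y'|\hat y,D).$$

Put $v=h_{jt}(X_t-B_t)$. By (4),
$$\begin{aligned}I(M_j;y'|\hat y,D)&\le-\mathsf E\log\varrho(y'|\hat y)-\mathsf h(y'|\hat y,\mathcal G'_t)\\&\le I(z_{jt};\mathcal G_t')+\mathsf E\log\frac{\lambda_v(\hat y)}{\Pr(\hat y|\mathcal G'_t)}\le I(z_{jt};\mathcal G_t')+\delta(1+\mathsf E\|v\|^2).\end{aligned}$$
By the choice of $s_{jt}$,
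$$I(M_j;\hat y|D)\le I(\hat y;\mathbf p|D)+\mathsf E\log\frac{s_{jt}(\hat y)}{\bar p_t(\hat y)}+\delta.$$
The chain rule gives $\sum_tI(\hat y_{jt};\mathbf p|D_{jt})\le I(\mathcal V_j;\mathbf p|\Lambda)$, which is controlled by (9).

In the last expectation, replace $z_{jt}$ by independent noise. By Pinsker's inequality, this costs $O(\sqrt{ka_t'})$ in total over $j$. Then replace $X_t$ by $\hat X_t$, at a cost of $c\delta k$. Up to Fano's remainder, we obtain
$$L\Big(\sum_jw_jR_j-U\Big)\le-\frac1N\sum_t\mathsf E\Big[\sum_{j\notin J}w_jd_{p_t}\big(s_{jt},h_{jt}(\hat X_t-B_t)\big)+u(\hat X_t)\Big]+c\delta k+o(k).\tag{10}$$

**Step 5: Separating symbols from channels.** Fix $t$, condition on $\mathcal G_t$ and drop the index $t$. Define
$$\chi_j(X)=\mathbf 1\{\|\Pi_j(X-B)\|^2\le\kappa n\},\qquad\psi_j(s,g,X)=w_j\big[b-d_p(s,g\Theta_j^{1/2}(X-B))\big]\chi_j(X).$$
Then $0\le\psi_j\le2b$. By (8) and Markov's inequality, inserting the $\chi_j$ in (10) costs at most $4\delta k$ on average over $t$. Apart from the constant $b\sum_{j\notin J}w_j$, it remains to bound the mean of
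$$\max_{X\in\mathbb N}\Big[\sum_{j\notin J}\psi_j(f_j(g_j),g_j,X)-u(X)\Big].\tag{11}$$

Changing one row changes (11) by at most $2b$. By the bounded-differences and Donsker–Varadhan inequalities, we may take the rows to be independent Gaussians given $\mathcal G_t$, at an average cost of $O(\sqrt{ka_t})$.

Replace the maximum by $\beta^{-1}\log\sum_Xe^{\beta[\cdot]}$, which changes it by at most $\delta k$. Now replace, one user at a time, the second argument $g_j$ by an independent copy $g_j'$. User $j$ contributes $\beta^{-1}\log\langle e^{\beta\psi_j}\rangle$, where the average $\langle\cdot\rangle$ over $X$ is independent of $(g_j,g_j')$. We approximate this by the polynomial of Step 1.

Each monomial averages, over at most $r$ points $X^a$, a bounded function of $f_j(g_j)$ and of the vectors $g\Theta_j^{1/2}(X^a-B)$ with $\chi_j(X^a)=1$. This function is Lipschitz in those vectors. The component of $\Theta_j^{1/2}(X^a-B)$ in $E(f_j)$ has squared norm at most $\kappa n$, so deleting it costs $O(\sqrt\kappa)$. The remaining columns span at most $rL$ dimensions orthogonal to $E(f_j)$. By (5) and Pinsker's inequality, exchanging $g_j$ for $g_j'$ then costs $O(\sqrt\kappa)$. Choose $\kappa$ so that each replacement costs at most $3\delta$ in all.

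The symbols are now independent of each other and of the channels. Remove the $\chi_j$, which only increases (11), and restore the exposed users at a cost of $O(1)$. The expected maximum depends on the symbols only through their counts in each class. We may thus draw them i.i.d. from $p$, at a cost of $O(\sqrt k)$.

The result is the value of a design. Hence
$$\mathsf C_L\le\mathsf G_L^{\mathbb N}+c\delta k+o(k),\tag{12}$$
where $\mathsf G_L^{\mathbb N}\le\mathsf G_L$ is (2) with $X$ restricted to $\mathbb N$. Since $\delta$ is arbitrary, Proposition 1 follows. ∎

### B. The LSE Rate Is Achievable

**Lemma 1:** The supremum defining $\mathsf F$ may be restricted to $\gamma\le\sigma^{-2}$. For i.i.d. fading, $\log\mathsf EW=\mathsf E\log W+O(1)$ on this range, and
$$\mathsf E\sup_\gamma\,[\log W-k\sigma^2\gamma]=\mathsf F+o(k).$$

**Proof:** The first claim holds because $\gamma^{-k}W$ is nonincreasing in $\gamma$.

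Draw $s$ with density proportional to $e^{-\mathcal E(s)}$, and put $r=s-Hx(s)$. For every $a\in\mathbb C^k$,
$$1=\mathsf E e^{\mathcal E(s)-\mathcal E(s+a)}\ge\mathsf Ee^{-2\gamma\mathrm{Re}\langle r,a\rangle-\gamma\|a\|^2}.$$
Expanding at $a=0$ gives $\mathsf E\,rr^*\preceq I/\gamma$. By Jensen's inequality, $\log W$ is therefore nondecreasing in $\gamma$. Jensen's inequality also gives
$$\log W(\gamma;H+\Delta)-\log W(\gamma;H)\ge2\gamma\,\mathrm{Re}\,\mathsf E\langle r,\Delta x\rangle-\gamma nP\|\Delta\|^2.$$
Applying Cauchy–Schwarz column by column, $|\mathsf E\langle r,\Delta x\rangle|\le\sqrt{nP/\gamma}\,\|\Delta\|$. Thus $\log W$ is $2\sqrt{\gamma nP}$-Lipschitz in $H$, and has sub-Gaussian fluctuations of order one.

This proves the second claim. The third follows by rounding $\gamma$ up to a fine finite grid. ∎

We use the strong functional representation lemma [13, Thm. 1]. If $\iota=I(A;s)<\infty$, there is a variable $Q$ independent of $A$ such that $s$ is a function of $(A,Q)$ and $\mathsf H(s|Q)\le\iota+\log(\iota+1)+4$.

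Given $H$, let the $L$ targets of a block be independent with density proportional to $e^{-\mathcal E}$, and precode each by (1). Let $s_j\in\mathbb C^L$ collect the entries for user $j$. Generate $s_1,\dots,s_k$ in turn by the lemma, with $A=(H,s_1,\dots,s_{j-1})$ and independent variables $Q_j$. Use the $Q_j$ as code letters. Per block, user $j$ achieves
$$I(Q_j;y_j)\ge I(s_j;y_j)-\iota_j-\log(\iota_j+1)-4.$$

For a single target $s$ and its output $y$, the Gaussian bound on $\mathsf h(s_j|y_j)$ gives
$$\frac1L\sum_j\big[I(s_j;y_j)-\iota_j\big]\ge\mathsf h(s|H)-k\log\frac\pi\gamma-\gamma\mathsf E\|s-y\|^2=\mathsf E\log W-k\sigma^2\gamma+\mathsf E\,u(x).$$

Finally, $W\ge1$ implies $\mathsf h(s|H)\ge k\log(\pi/\gamma)$. For $\gamma\le\sigma^{-2}$ we also have $\gamma\mathsf E\|s\|^2=O(k)$. Hence $\sum_j\iota_j=O(kL)$, with a constant independent of $L$. Concavity of the logarithm gives the lower bound of Proposition 2. ∎

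### C. A Gaussian Extremal Inequality

For a finite family $\mathbb K$ of vectors or matrices with costs $u(v)$, define
$$\mathcal W(\mathbb K)=\mathsf E\max_{v\in\mathbb K}\exp\big(2\mathrm{Re}\langle\Xi,v\rangle-\|v\|^2-u(v)\big),$$
where $\Xi$ is standard complex Gaussian. Completing the square shows that $W(\gamma;H)$ is the same expression for $\sqrt\gamma H\mathbb X$, as in [19]. It also shows that $\mathcal W$ is translation invariant.

**Lemma 2:** Fix $L$ and $c_0$. Let $\mathbb K$ consist of at most $e^{c_0k}$ matrices $v\in\mathbb C^{k\times L}$ with $\|v\|^2\le c_0k$. Let $O$ be Haar unitary, $s$ discrete and $Z$ standard complex Gaussian, all independent. Let $v\in\mathbb K$ be a function of $(s,O)$. Then, uniformly,
$$I(s;Ov+Z)-\mathsf Eu(v)\le\sup_{a\in\mathbb C^{L\times L}}\big[\log\mathcal W(\mathbb Ka)-k\|a\|^2\big]+o(k).$$

**Proof. Step 1: A regularized problem.** Put $\phi(v)=k\log\det\big(\pi e(I+v^*v/k)\big)-u(v)$. Describing $v^*v/k$ to precision $1/k$ takes $O(\log k)$ nats. The Gaussian entropy bound then gives
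$$\mathsf h(Ov+Z)-\mathsf Eu\le\mathsf E\phi+O(\log k).$$

Fix a small $\delta>0$. Put $\theta=1+\delta$, $\beta=2+c_0/\delta$ and $m=\theta/\beta\in(0,1)$. Let $\varpi$ be any law of $(O,v)$, and let $\mathsf D$ be the divergence of its first marginal from Haar measure. For $\|T-I_L\|\le1/2$, set $V=OvT$, $Y=V+Z$ and
$$\Phi(\varpi,T)=\mathsf E\phi(v)-\mathsf h(Y)-\frac{\mathsf D}\theta+\frac{\mathsf H(v|O)}\beta-\frac k\delta\|T-I\|^2.$$
Conditioning on $s$ shows that the left side of the lemma is at most $\max\Phi+O(\log k)$.

The maximum exists by compactness. Indeed, as $\beta>\theta$, the third and fourth terms together are a constant minus a positive combination of divergences, and so are upper semicontinuous.

Fix a maximizer. The function $\mathsf h(Y)$ is $ck$-Lipschitz in $T$, so $\|T-I\|\le c\delta$. Comparison with a constant $v$ of least cost gives $\mathsf D\le ck$. Define
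$$\rho=\mathsf EV^*V/k,\qquad\bar\rho=(\mathsf EV)^*(\mathsf EV)/k,\qquad A=I+\rho-\bar\rho.$$
Steps 2–7 show that, for fixed $\delta$,
$$\mathsf h(Y)\ge k\log\det(\pi eA)-o(k).\tag{13}$$

**Step 2: Optimality conditions.** Let $f$ be the density of $Y$, with score $S=\partial\log f/\partial\bar y=-\mathsf E[Z|Y]$. Write $\mathsf P\psi(V)=\mathsf E_Z\psi(V+Z)$, $g=\mathsf P\log f$ and $G=\mathsf PS$. Note that $\|S\|\le\|Z\|+c\sqrt k$.

For every density $f'$ we have $-\mathsf h(Y)\ge\mathsf E\log f'(Y)$, with equality at $f$. The Gibbs variational principle then gives
$$\varpi(dO,v)\propto\mathcal Z(O)^{m-1}e^{\beta(\phi(v)+g(V))}\,dO,\qquad\mathcal Z(O)=\sum_ve^{\beta(\phi(v)+g(V))}.$$
Let $\langle\cdot\rangle$ average over $v$ given $O$. Comparing with $f'\propto fe^\psi$ gives
$$\mathsf E\langle e^{\beta\mathsf P\psi}\rangle^m\le\big(\mathsf Ee^{\psi(Y)}\big)^\theta.\tag{14}$$
Its second-order expansion yields, first for bounded and then for square-integrable $\psi$,
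$$\theta\,\mathrm{Var}\,\mathsf P\psi(V)\le\mathrm{Var}\,\psi(Y),\qquad\text{that is,}\qquad\delta\,\mathrm{Var}\,\mathsf P\psi\le\mathsf E\,\mathrm{Var}_Z\psi.\tag{15}$$

Next keep $f$ and replace $T$ by $T(I+\tau E)$ for a fixed matrix $E$. Since $g+\|\cdot\|^2$ is convex, the second-order condition at $\tau=0$ gives
$$\mathrm{Var}\big(2\mathrm{Re}\langle G,VE\rangle\big)\le2\mathsf E\|VE\|^2+O(k)=O(k).\tag{16}$$

**Step 3: Concentration.** Put $J=\mathsf ES^*S/k\preceq I$ and $b=I-J$. The following limits hold in probability, in the sense that the differences vanish.

- $V^*V/k\to\rho$, by (15) applied to the entries of $Y^*Y$.
- $Y^*S/k=-\mathsf E[Y^*Z|Y]/k\to-I$.
- $V^*G/k\to-b$, by (16), since its mean is $\mathsf E(Y-Z)^*S/k=-b$.
- $\mathsf E_ZZ^*S/k\to-J$, by the two preceding limits.
- $\mathsf P(S^*S)/k\to J$, since Gaussian integration by parts gives $\mathsf P(S^*S)+\mathsf E_ZZ^*S=\mathsf P\big(\mathsf E[Z^*Z|Y]\big)-kI$.

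Let $\Omega=[Y,S]/\sqrt k$, $\omega=\mathsf P\Omega$ and $R=\omega^*\omega$. Define
$$R_\star=\begin{pmatrix}\rho&-b\\-b&Jb\end{pmatrix},\qquad\Sigma=\begin{pmatrix}I+\rho&-I\\-I&J\end{pmatrix},\qquad R_0=\begin{pmatrix}\bar\rho&0\\0&0\end{pmatrix}.$$
Then $\mathsf P(\Omega^*\Omega)\to\Sigma$. Expanding $\mathsf E_Z(S-G+ZJ)^*(S-G+ZJ)\succeq0$ gives
$$R_\star-R=\mathrm{diag}(0,\Gamma)+o(1)\quad\text{with }\Gamma\succeq0.\tag{17}$$
The same expansion, fully averaged, gives $R_\star\succeq\mathsf ER\succeq0$ exactly. By (15) and $S=-\mathsf E[Z|Y]$, the covariance of $\Omega$, viewed as a real vector, has operator norm $O(1/k)$.

With $\mathcal J=\begin{pmatrix}0&I\\-I&0\end{pmatrix}$, define $\mathsf B(R,R')=\mathrm{tr}(\mathcal J^*R\mathcal JR')$. This form is symmetric and is nonnegative on positive semidefinite pairs. It vanishes when both arguments have the form $\mathrm{diag}(0,\cdot)$.

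**Step 4: A perturbation of bounded size.** Put
$$\xi=(\Omega-\mathsf E\Omega)(\mathcal J^*R_\star\mathcal J)^{1/2},\qquad\psi_t=2\sqrt t\,\mathrm{Re}\langle\Xi,\xi\rangle-t\|\xi\|^2.$$
For an independent copy $Y'$ and fixed $t$,
$$\mathsf E_\Xi(\mathsf E_Ye^{\psi_t})^2=\mathsf Ee^{2t\mathrm{Re}\langle\xi(Y),\xi(Y')\rangle}\to1.\tag{18}$$
This follows from the covariance bound and $\|\xi\|^2\le c(1+\|Z\|^2/k)$.

Choose finitely many $a\in\mathbb C^{2L}$ whose quadratic forms determine a Hermitian matrix. Rescale $\omega a$ by a constant so that its norm is at most $1/2$. Append a positive coordinate to obtain a unit vector $\zeta_a(V)$. For two points $V^1,V^2$, put $z_a=\langle\zeta_a(V^1),\zeta_a(V^2)\rangle$.

Enumerate the kernels $\mathrm{Re}(z_a^p\bar z_a^q)$ as $\kappa_1,\kappa_2,\dots$. Let $X_i(V)$ be independent Gaussian processes with these covariances, realized as linear forms in $\zeta_a^{\otimes p}\otimes\bar\zeta_a^{\otimes q}$. For an integer $M$, $t\in[0,M^6]$ and $x\in[1,2]^M$, set
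$$\mathcal H=\beta\mathsf P\psi_t+M^2\sum_{i\le M}x_iX_i,\qquad\mathcal P(t,x)=\frac1m\log\mathsf E\langle e^{\mathcal H}\rangle^m.$$

Under $\hat{\mathsf E}$, the matrix $O$ and the Gaussian variables are reweighted by $\langle e^{\mathcal H}\rangle^m$. Replicas $V^1,V^2,\dots$ are then drawn from $\langle\cdot\rangle$ reweighted by $e^{\mathcal H}$.

For fixed $M$, each $\mathcal H(V)$ is Gaussian with bounded mean and variance. Hence this change of measure has all moments bounded in $k$, on any fixed number of replicas. In particular, the limits of Step 3 hold under $\hat{\mathsf E}$. Gaussian integration by parts gives
$$\partial_t\mathcal P/\beta=\hat{\mathsf E}\Big[\theta\|\mathsf P\xi\|^2+\tfrac{\beta-\theta}2\|\mathsf P\xi(V^1)-\mathsf P\xi(V^2)\|^2-\mathsf P\|\xi\|^2\Big]\ge-c.\tag{19}$$

By Jensen's inequality, (14) and (18), we have $\mathcal P(0,x)\ge0$ and $\mathcal P(M^6,x)\le2M^5+o(1)$. Moreover,
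$$0\le\partial_{x_i}\mathcal P\le4M^4,\qquad\partial^2_{x_i}\mathcal P\ge mM^4\,\widehat{\mathrm{Var}}\,X_i(V^1).$$
Averaging over $(t,x)$ therefore gives a point at which
$$\partial_t\mathcal P+M^{-2}\sum_i\widehat{\mathrm{Var}}\,X_i(V^1)\le O(1/M).$$
Fix this point. By (19), $\widehat{\mathrm{Var}}\,X_i=O(M^2)$ there.

Let $M\to\infty$ with $k$, so slowly that all errors above and below that vanish for fixed $M$ still vanish. With $\Delta=\frac12(\omega^1-\omega^2)^*(\omega^1-\omega^2)$, equation (19) becomes
$$\theta\hat{\mathsf E}\,\mathsf B(R_\star,R-R_0)+(\beta-\theta)\hat{\mathsf E}\,\mathsf B(R_\star,\Delta)\le\mathsf B(R_\star,\Sigma-R_0)+o(1).\tag{20}$$

**Step 5: Overlaps are Hermitian.** We show that $Q=(\omega^1)^*\omega^2$ satisfies $\hat{\mathsf E}\|Q-Q^*\|\to0$.

Let $F$ be a bounded continuous function of the overlaps of $r$ replicas. Integrate by parts in the covariance of $F$ and $X_i(V^1)$, which is $O(M)$. This gives the Ghirlanda–Guerra identity
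$$(r-m)\hat{\mathsf E}F\kappa_i(1,r+1)=(1-m)\hat{\mathsf E}F\;\hat{\mathsf E}\kappa_i(1,2)+\sum_{l=2}^r\hat{\mathsf E}F\kappa_i(1,l)+O(1/M).$$
Pass to a subsequential limit of the array $z_a(l,l')$. By polynomial approximation, the identity then holds exactly for bounded measurable $F$, and for any bounded measurable function of $(\mathrm{Re}\,z_a,|\mathrm{Im}\,z_a|)$ in place of $\kappa_i$.

Join two replicas when $|\mathrm{Im}\,z_a|>\epsilon$, and suppose that this has probability $p_0>0$. By the identity, replica 1 is joined to all of $2,\dots,r+1$ with probability at least
$$p_0\prod_{l=2}^r\frac{l-1}{l-m}\asymp r^{m-1}.\tag{21}$$

On the other hand, cliques have bounded size. Every tournament on $2^d$ vertices contains a transitive one on $d$ vertices. A clique of size $2^d$ thus contains $d$ replicas ordered so that $\mathrm{Im}\,z_a(l,l')>\epsilon$ for $l<l'$. Their Gram matrix has trace $d$, and the matrix with off-diagonal entries $1/(l'-l)$ has norm at most $\pi$ by Hilbert's inequality. Pairing the two matrices gives $2\epsilon d(\log d-1)\le\pi d$, which bounds $d$.

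Among $r+1$ replicas, those joined to all the others form a clique. By exchangeability, the probability bounded in (21) is $O(1/r)$. As $m>0$, this is a contradiction. Hence $\mathrm{Im}(a^*Qa)\to0$ for each chosen $a$, as required.

**Step 6: Invariance of Haar measure.** Let $\partial_i$ be the derivatives along $V\mapsto e^{\tau E_i}V$, for an orthonormal basis $E_i$ of the skew-Hermitian $k\times k$ matrices. Put $\mu=VG^*-GV^*=k\,\omega\mathcal J\omega^*$. Then
$$\sum_i\partial_ig(V^1)\,\partial_ig(V^2)=\langle\mu^1,\mu^2\rangle=k^2\,\mathrm{tr}(\mathcal J^*Q\mathcal JQ^*).$$
Integration by parts in $O$ gives
$$-\hat{\mathsf E}\sum_i\partial_i^2g=\hat{\mathsf E}\big[\beta\|\mu^1\|^2-(\beta-\theta)\langle\mu^1,\mu^2\rangle\big]+\hat{\mathsf E}\sum_i\partial_ig(V^1)\big[\partial_i\mathcal H(V^1)-(1-m)\partial_i\mathcal H(V^2)\big].$$

The last term consists of derivatives of $\mathcal H$ in the directions $\mu^1V^l$, which have norm $O(k^{3/2})$. The derivative of $\mathsf P\psi$ in a direction $U$ is $\mathsf E_Z[2\mathrm{Re}\langle Z,U\rangle\psi]$, so $\omega$ and $\mathsf P\|\xi\|^2$ are $O(1)$-Lipschitz. For fixed $O$ and replicas, these derivatives of $\mathcal H$ are therefore Gaussian with mean and standard deviation $O_M(k^{3/2})$. By the moment bound of Step 4, the term is $o(k^2)$.

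Since $\mathsf P$ commutes with rotations,
$$\sum_i\partial_i^2g=\mathsf E_Z\langle YS^*-SY^*,VZ^*-ZV^*\rangle=2\,\mathrm{Re}\,\mathsf E_Z\,\mathrm{tr}\big[Y^*V\,Z^*S-Y^*Z\,V^*S\big].$$
Here $Y^*V=V^*V+O(\sqrt k)$ and $Y^*Z=kI+O(\sqrt k)$ in $L^2$. By Step 3, we conclude that
$$2\,\mathrm{tr}(\rho J-b)=\theta\hat{\mathsf E}\,\mathsf B(R,R)+(\beta-\theta)\hat{\mathsf E}\frac{\|\mu^1-\mu^2\|^2}{2k^2}+o(1).\tag{22}$$

**Step 7: The maximizer is nearly Gaussian.** Put $\bar R=(R^1+R^2)/2$. Step 5 gives $Q=\bar R-\Delta+o(1)$. Using (17),
$$\frac{\|\mu^1-\mu^2\|^2}{2k^2}=2\mathsf B(\bar R,\Delta)-\mathsf B(\Delta,\Delta)+\tfrac14\mathsf B(R^1-R^2,R^1-R^2)+o(1)\le2\mathsf B(R_\star,\Delta)+o(1).$$
Also by (17), $\mathsf B(R,R)-2\mathsf B(R_\star,R)=-\mathsf B(R_\star,R_\star)+o(1)$. Substituting these and (20) into (22) gives
$$2\,\mathrm{tr}(\rho J-b)\le-\theta\mathsf B(R_\star,R_\star)+2\mathsf B(R_\star,\Sigma)+2\delta\,\mathsf B(R_\star,R_0)+o(1).$$

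The three forms equal, respectively,
$$2\,\mathrm{tr}(\rho Jb-b^2),\qquad\mathrm{tr}\big((I+\rho)Jb+\rho J-2b\big),\qquad\mathrm{tr}(\bar\rho Jb).$$
Since $J+b=I$, the terms without a factor $\delta$ cancel. What remains is
$$\mathrm{tr}\big[(A-J^{-1})Jb\big]\le o(1).\tag{23}$$

The Cramér–Rao inequality gives $A\succeq J^{-1}$, and hence $Jb\succeq b/c$. By (15), conditional expectation between centered functions of $Y$ and of $V$ has squared norm at most $1/\theta$, in either direction. The error matrix for estimating $V$ from $Y$ is $kb$. Therefore
$$b\succeq(1-1/\theta)(A-I)\succeq(1-1/\theta)(A-J^{-1}).$$

Thus (23) forces $\mathrm{tr}(A-J^{-1})^2\to0$. Stam's inequality [21], applied to $YJ^{1/2}$, states that $\mathsf h(Y)\ge k\log\det(\pi eJ^{-1})$. This proves (13).

**Step 8: Comparison with $\mathcal W$.** Redefine $\rho$ and $\bar\rho$ with $Ov$ in place of $V$, which changes them by at most $c\delta$. By Step 1 and (13),
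$$\max\Phi\le k\log\frac{\det(I+\rho)}{\det(I+\rho-\bar\rho)}-\mathsf Eu-\mathsf D+c\delta k+o(k).\tag{24}$$

Write $\mathsf E\,Ov=\sqrt k\,U\bar\rho^{1/2}$ with $U^*U=I_L$. Let $\Xi$ be independent of $(O,v)$, and put $\Xi'=O^*U(\Xi^*\Xi)^{1/2}C$ for a positive definite matrix $C$. If $O$ were Haar and $C=I$, this would be standard Gaussian. Its divergence from the standard Gaussian law is thus at most
$$\mathsf D+k(\mathrm{tr}\,C^2-L-\log\det C^2).$$
The Donsker–Varadhan inequality gives, for bounded $a$ and $C$,
$$\begin{aligned}\log\mathcal W(\mathbb Ka)-k\|a\|^2\ge{}&k\big[2\mathrm{Re}\,\mathrm{tr}(C\bar\rho^{1/2}a)-\mathrm{tr}\,a^*(I+\rho)a-\mathrm{tr}\,C^2+L+\log\det C^2\big]\\&-\mathsf Eu-\mathsf D-o(k).\end{aligned}$$

Choose $C^{-2}=I-\bar\rho^{1/2}(I+\rho)^{-1}\bar\rho^{1/2}$ and $a=(I+\rho)^{-1}\bar\rho^{1/2}C$. The bracket then equals the logarithm in (24). Letting $\delta\to0$ proves the lemma. ∎

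### D. Converse of Proposition 2

The last lemma removes the matrix $a$. For related inequalities, see [20, Sec. 5].

**Lemma 3:** With additive costs, $\mathcal W(\mathbb K_1+\mathbb K_2)\le\mathcal W(\mathbb K_1)\mathcal W(\mathbb K_2)$.

**Proof:** Consider the family $(v_1+\tau v_2,\sqrt{1-\tau^2}\,v_2)$ for $\tau\in[0,1]$. It gives the right side at $\tau=0$ and the left side at $\tau=1$. Replace the maximum by an $\ell_\beta$ norm with $\beta>1$.

By Gaussian integration by parts, the derivative in $\tau$ is a positively weighted mean of $\mathrm{Re}\langle v_1-v_1',v_2-v_2'\rangle$ over two Gibbs samples. Exchanging $v_2$ and $v_2'$ reverses the sign of this quantity. Since the only interaction is $e^{-2\beta\tau\mathrm{Re}\langle v_1,v_2\rangle}$, the pairing with the positive sign has the smaller weight. The derivative is therefore nonpositive. Let $\beta\to\infty$. ∎

Rescale so that $\sigma=1$, and take any design in (12). Its symbols are independent, so $L$ times its value is at most
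$$I\big(s;H(X-B)+Z\big)-\mathsf Eu(X),\qquad X\in\mathbb N.$$
Write $H=OH_0$, where $H_0$ has the law of $H$ and $O$ is an independent Haar unitary. Conditioning on $H_0$ can only increase the mutual information. For a large constant $c$, the event $\|H_0\|_{\rm op}>c$ contributes $o(k)$. On its complement, Lemma 2 applies to $\mathbb K=H_0(\mathbb N-B)$.

Let $a_1,\dots,a_L$ be the rows of $a$. Then $\mathbb Ka$ is contained in a sum of $L$ finite families, the $i$th of which is isometric to a subfamily of $\|a_i\|H_0\mathbb X$. With the convention $W(0;H_0)=1$, Lemma 3 gives
$$\log\mathcal W(\mathbb Ka)-k\|a\|^2\le\sum_i\big[\log W(\|a_i\|^2;H_0)-k\|a_i\|^2\big]\le L\sup_\gamma\big[\log W(\gamma;H_0)-k\gamma\big].$$
Averaging over $H_0$ and using Lemma 1, we find $\mathsf G_L^{\mathbb N}\le\mathsf F+o(k)$. As $\delta$ in (12) is arbitrary, $\mathsf C_L\le\mathsf F+o(k)$. ∎

## References

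[1] A. Bereyhi, M. A. Sedaghat and R. R. Müller, "Asymptotics of nonlinear LSE precoders with applications to transmit antenna selection," *Proc. IEEE ISIT*, 2017.

[2] A. Bereyhi, M. A. Sedaghat, R. R. Müller and G. Fischer, "GLSE precoders for massive MIMO systems: Analysis and applications," arXiv:1808.01880.

[3] H. Weingarten, Y. Steinberg and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, 2006.

[4] W. Yu and T. Lan, "Transmitter optimization for the multi-antenna downlink with per-antenna power constraints," *IEEE Trans. Signal Process.*, 2007.

[5] S. K. Mohammed and E. G. Larsson, "Per-antenna constant envelope precoding for large multi-user MIMO systems," *IEEE Trans. Commun.*, 2013.

[6] "Performance analysis of joint antenna selection and precoding methods in multi-user massive MISO," arXiv:2409.04924.

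[7] Z. Wu, J. Ma, Y.-F. Liu and B. Clerckx, "An AMP-based asymptotic analysis for nonlinear one-bit precoding," arXiv:2601.13214.

[8] OpenAI, "The free energy of the Ising random perceptron," preprint, 2026.

[9] H. Sato, "An outer bound to the capacity region of broadcast channels," *IEEE Trans. Inf. Theory*, 1978.

[10] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Dev.*, 1958.

[11] K. Marton, "A coding theorem for the discrete memoryless broadcast channel," *IEEE Trans. Inf. Theory*, 1979.

[12] S. I. Gelfand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, 1980.

[13] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[14] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

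[15] A. Montanari and B. Saeed, "Universality of empirical risk minimization," *Proc. COLT*, 2022.

[16] M. Barchiesi, A. Brancolini and V. Julin, "Sharp dimension free quantitative estimates for the Gaussian isoperimetric inequality," *Ann. Probab.*, 2017.

[17] J.-C. Mourrat, "Nonconvex interactions in mean-field spin glass models," *Probab. Math. Phys.*, 2021.

[18] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer, 2013.

[19] R. A. Vitale, "The Wills functional and Gaussian processes," *Ann. Probab.*, 1996.

[20] J. Mourtada, "Universal coding, intrinsic volumes, and metric complexity," arXiv:2303.07279.

[21] A. J. Stam, "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Inf. Control*, 1959.
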